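# The time origins of the ARHD model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional time series is obtained by cutting a record into curves, starting from an arbitrary time origin. We determine the possible sets of origins at which the curves follow a first order autoregression in a Sobolev space. This covers the ARH and ARHD models. The record is assumed periodically correlated, with a one to one covariance over two consecutive periods. For bounded operators, and for each Schatten class of order $p>1$, these sets are exactly the meagre $F_\sigma$ sets. In particular, a smooth Gaussian record can be ARHD at almost every origin. For nuclear operators they are exactly the $F_\sigma$ sets of measure zero. Consequently, for a smooth record and at almost every origin, either the model fails or the usual estimates with polynomially small penalties have no polynomial rate in operator norm.

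## 1 Introduction

Let $(\xi(t),t\in\mathbb R)$ be a process whose covariance has period one. To forecast it over a whole period, one chooses an origin $s$ and forms the curves
$$X^s_{i+1}(t)=\xi(s+i+t),\qquad 0\le t\le 1,\ i\in\mathbb Z .$$
The ARH model (Bosq (2000)) regresses each curve on the previous one through a bounded operator. The ARHD model of Mas and Pumo (2007) adds the derivative:
$$X_{i+1}=\phi(X_i)+\Psi(X_i')+\varepsilon_{i+1}.$$
These authors take $\phi$ and $\Psi$ compact and the covariance one to one. They state operator norm convergence of penalized estimates, without a rate. Hörmann and Kidziński (2015) prove consistency for the ARH model under weak spectral assumptions. Rates have been obtained under smoothness conditions on the operator, by Mas (2007), Caponera and Panaretos (2022) and Mas and Roche (2026) among others.

These works fix the origin once and for all, although it is often a matter of convention, such as starting the year in January. The example chosen by Mas and Pumo, Wong's process, has no preferred origin. But its operator contains the functional $u\mapsto u'(1)$, which is unbounded on their Sobolev space. So it is natural to ask at how many origins a single record can satisfy the model, and how regular the operators can then be.

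The closest earlier work concerns partially observed curves. Kraus (2015) assumes that the missing part of a curve is best predicted by a Hilbert–Schmidt operator. Kneip and Liebl (2020) argue that this generally fails, because the predictor must evaluate the curve at the cut. Winkle (2026) gives a stationary example with no bounded prediction operator for the uniform norm. These papers do not describe the set of cuts at which a regular operator exists.

We describe this set for records whose covariance over two consecutive periods is one to one.

* Every meagre $F_\sigma$ set is the exact set of autoregressive origins of some smooth Gaussian record, with operators in all Schatten classes of order $p>1$. Such a set may have full Lebesgue measure. No other sets occur.
* The order $p=1$ is a sharp threshold. The origins with a nuclear operator form an $F_\sigma$ set of measure zero, and every such set occurs.
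* For smooth records, the threshold rules out polynomial rates at almost every origin for the estimates of Mas and Pumo, and for ridge estimates with polynomially small penalties.

Several ideas are borrowed. Innovation measures go back to Hida (1960) and Cramér (1964). The easy part, Theorem 4.1 (i), rests on the kind of eigenvalue obstruction that keeps Brownian paths out of reproducing kernel spaces (see Steinwart (2024)). The threshold parallels the contrast between the Kato–Rosenblum and Weyl–von Neumann–Kuroda theorems (Kato (1966), Chapter X), and we use a commutator argument of Voiculescu (1979). Related perturbation results for nests of projections are due to Andersen (1980), Larson (1985) and Davidson (1986). Our construction exploits the logarithmic growth of triangular truncation (Kwapień and Pełczyński (1970)). Its particular difficulty is that the perturbations must be the predictors of one process, and must exist on the prescribed set only.

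Section 2 states the assumptions and Section 3 rewrites the model in terms of projections. Section 4 contains the main results and Section 5 the lower bound for the estimates. The theorems are proved in Section 6.

## 2 The model

Fix an integer $m\ge0$. Let $W^m(I)$ be the Sobolev space on an interval $I$, with squared norm $\sum_{r\le m}\int_I|u^{(r)}|^2$. We write $W=W^m(0,1)$, $L=L^2(0,1)$, $Du=u'$ and $(u\otimes v)(h)=\langle u,h\rangle v$.

The operator norm is $\|\cdot\|_\infty$. For $1\le p<\infty$, the Schatten norm $\|\cdot\|_p$ is the $\ell^p$ norm of the singular values. Nuclear operators correspond to $p=1$ and Hilbert–Schmidt operators to $p=2$. A set is $F_\sigma$ if it is a countable union of closed sets, and meagre if it is a countable union of nowhere dense sets.

A *record* is a centered real process $\xi$. We assume the following.

**A1.** For each bounded interval $I$, $\xi|_I$ is a square integrable random element of $W^m(I)$. The covariance of $\xi$ is invariant under integer shifts.

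**A2.** The covariance operator of $\xi|_{(-1,1)}$ in $W^m(-1,1)$ is one to one.

The record is *smooth* if **A1** holds for all $m$. Assumption **A2** is the injectivity assumption H3 of Mas and Pumo, imposed on two consecutive curves instead of one. It implies that the covariance operator $\Gamma$ of $X^s_0$ is one to one for every $s$.

**Definition 2.1.** An origin $s\in(0,1)$ is *admissible* if there is a bounded operator $A_s$ on $W$ such that
$$X^s_{i+1}=A_s(X^s_i)+\varepsilon_{i+1},\qquad i\in\mathbb Z, \tag{1}$$
where $\varepsilon_{i+1}$ is uncorrelated with $X^s_j$ for all $j\le i$. For $1\le p\le\infty$, $\mathcal O_p$ is the set of admissible origins with $\|A_s\|_p<\infty$.

The operator $A_s$ is unique, since $\Gamma$ has dense range. For $m=0$, equation (1) is the ARH model. For $m=1$ and $A_s$ compact it is the ARHD model, with $A_s=\phi+\Psi D$. The pairs $(\phi,\Psi)$ and $(\phi-VD,\Psi+V)$ give the same equation, so all our results are stated for $A_s$.

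**Remark 2.1.** We do not impose $\|A_s\|_\infty<1$, because for $m=1$ it is incompatible with **A1–2**. Continuity of $\xi$ and injectivity of $\Gamma$ give $(A_su)(0)=u(1)$ for all $u\in W$. The evaluations at $0$ and $1$ have the same norm, so $\|A_s\|_\infty\ge1$. Our examples have spectral radius less than one, which is the usual condition for a causal stationary solution.

## 3 Representation by projections

Let $\mathcal P_s$ be the closed span in $L^2(\mathbb P)$ of the variables $\int\xi g$ with $g\in C_c^\infty(-\infty,s)$. It contains every continuous linear functional of $\xi|_{(a,s)}\in W^m(a,s)$. The orthogonal projections $P_s$ of $\mathcal P_\infty$ onto $\mathcal P_s$ are increasing and left continuous.

For $h\in\mathcal P_\infty$, let $\tau h$ be the function $\mathbb E(h\xi)$. By periodicity, (1) is equivalent to
$$(\tau h)(s+\cdot)=A_s\big[(\tau h)(s-1+\cdot)\big]\qquad\text{for all }h\in\mathcal P_s. \tag{2}$$

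We identify $W^m(-1,1)$ with $\mathcal H=\mathbb R^m\oplus L^2(-1,1)$ through the isomorphism $u\mapsto((u^{(r)}(-1))_{r<m},u^{(m)})$. Let $Th\in\mathcal H$ be the restriction of $\tau h$ to $(-1,1)$. Then $TT^*$ is the covariance operator of $\xi|_{(-1,1)}$ in $\mathcal H$. So $T$ is Hilbert–Schmidt, and it has dense range by **A2**.

Let $E_s$ act as the identity on $\mathbb R^m$ and as multiplication by $1_{(-1,s)}$ on $L^2(-1,1)$. Then
$$E_sT=E_sTP_s,\qquad T=TP_1. \tag{3}$$

**Proposition 3.1.** *If $s$ is admissible, there is an operator $B_s=(I-E_s)B_sE_s$ on $\mathcal H$ such that $\Pi_s=E_s+B_s$ satisfies*
$$\Pi_sT=TP_s. \tag{4}$$
*Moreover $\|B_s\|_p\le c_m\|A_s\|_p$ for all $p$, where $c_m$ depends only on $m$.*

To define $B_su$, restrict $u$ to $(s-1,s)$, apply $A_s$ and differentiate $m$ times. Place the result on $(s,s+1)$ and keep its part on $(s,1)$. The norm bound is immediate. By (2), $(I-E_s)TP_s=B_sTP_s$, and (4) follows from (3).

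The relation $P[u,s)=P_s-P_u$ defines a projection valued measure on $[0,1)$. The *innovation measure* of the record is the finite measure
$$\pi(B)=\|TP(B)\|_2^2 .$$
Thus $\pi[u,s)$ is the decrease, between times $u$ and $s$, of the mean square error of the best linear predictor of $\xi|_{(-1,1)}$. We write $\pi_c$ for its nonatomic part.

## 4 The admissible origins

### 4.1 Restrictions

**Theorem 4.1.** *Assume* **A1–2**.

*(i) For $1\le p\le\infty$, $\mathcal O_p$ is a meagre $F_\sigma$ set and $\pi_c(\mathcal O_p)=0$.*

*(ii) The set $\mathcal O_1$ has Lebesgue measure zero.*

Part (ii) makes no assumption on $\pi$, which may be singular or purely atomic.

### 4.2 Examples

The next theorem shows that there are no further restrictions on these sets.

**Theorem 4.2.** *Let $F\subset(0,1)$ be a meagre $F_\sigma$ set. Let $\mu$ be a nonatomic probability measure on $(0,1)$, of full support, with $\mu(F)=0$. There is a smooth Gaussian record satisfying* **A1–2** *with the following properties.*

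*(a) $\mathcal O_p=F$ for all $1<p\le\infty$. At each $s\in F$, the $\varepsilon_i$ are i.i.d. and $A_s$ has spectral radius at most $1/e$.*

*(b) At each $s\in(0,1)\setminus F$ and for each $m'\ge m$, no bounded operator on $W^{m'}(0,1)$ satisfies Definition 2.1.*

*(c) The innovation measure is equivalent to $\mu$.*

*If $F$ has Lebesgue measure zero, the record can be chosen so that every $A_s$, $s\in F$, also has finite rank.*

Such a measure $\mu$ always exists. The complement of $F$ is a dense $G_\delta$ set, so it contains a Cantor set inside each rational interval. A mixture of nonatomic measures on these Cantor sets will do. Since an $F_\sigma$ set of measure zero is meagre, the two theorems give the following.

**Corollary 4.1.** *Let $\xi$ range over the records satisfying* **A1–2**. *For $1<p\le\infty$, the sets $\mathcal O_p$ are exactly the meagre $F_\sigma$ subsets of $(0,1)$. The sets $\mathcal O_1$ are exactly the $F_\sigma$ subsets of $(0,1)$ of Lebesgue measure zero.*

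**Remark 4.1.** Take $m=1$. There is a smooth Gaussian record that is ARHD exactly at the origins that are not Liouville numbers, hence at almost every origin. At the remaining origins, no number of additional derivatives restores the model. More generally, a record satisfying **A1–2** can be ARHD at all points of a given set if and only if that set is meagre. We do not claim that the set where $A_s$ is merely compact is always $F_\sigma$.

**Remark 4.2.** The proof also gives a smooth Gaussian curve on $[0,1]$, with one to one covariance in $L$, whose optimal reconstruction from $[0,s]$ is Hilbert–Schmidt for almost every $s$. So the assumption of Kraus (2015) can hold at almost every cut. This is compatible with the boundary argument of Kneip and Liebl (2020), which concerns the kernel at the single point $s$.

## 5 A lower bound for the estimates

Fix an admissible origin and write $X_i=X^s_i$. Put
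$$\Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \Delta_n=\frac1{n-1}\sum_{i=1}^{n-1}X_i\otimes X_{i+1}.$$
The usual estimates of $A_s$ have the form $\Delta_nL_n$, where $L_n$ is a regularized inverse of $\Gamma_n$. In the next theorem, $L_n$ is any random operator.

**Theorem 5.1.** *Assume* **A1–2**, *and assume that* **A1** *also holds with $m+r$ in place of $m$, for an integer $r\ge2$. Let $s$ be an admissible origin outside the null set $\mathcal O_1$. If $\|L_n\|_\infty=O_{\mathbb P}(n^c)$ with $c\ge0$, then*
$$\|\Delta_nL_n-A_s\|_\infty\ \text{ is not }\ O_{\mathbb P}(n^{-\kappa})\qquad\text{for any }\kappa>\frac{c}{r-1}.$$
*For a smooth record this excludes every $\kappa>0$.*

By Theorem 4.2, there are records to which this applies at almost every origin. It covers the ridge estimate with penalty at least $n^{-c}$, and the principal component estimate that keeps only eigenvalues above $n^{-c}$.

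It also covers the double penalization of Mas and Pumo. In their notation $\Delta_n'=\Delta_nD^*$, so their estimates are
$$\phi_n=\Delta_n\big[I-D^*(D\Gamma_nD^*+\alpha_n)^{-1}D\Gamma_n\big](S_{n,\phi}+\beta_n)^{-1},$$
$$\Psi_n=\Delta_n\big[I-(\Gamma_n+\alpha_n)^{-1}\Gamma_n\big]D^*(S_{n,\Psi}+\beta_n)^{-1}.$$
The Schur complements $S_{n,\phi}$ and $S_{n,\Psi}$ are nonnegative. Hence $\phi_n+\Psi_nD=\Delta_nL_n$ with $\|L_n\|_\infty=O_{\mathbb P}(1/(\alpha_n\beta_n))$ when $\alpha_n\to0$. Their condition $\sqrt n\alpha_n^2\beta_n^2\to\infty$ allows $c=1/4$.

**Remark 5.1.** Mas (2007) and Mas and Roche (2026) work under conditions that make $\Gamma^{-1/2}A_s$ bounded. If **A1** holds with $m+1$, the eigenvalues of $\Gamma$ are $O(k^{-3})$ by (10) below. Then $\Gamma^{1/2}$ is nuclear, and so is $A_s$. Under **A2**, those conditions can therefore hold only on a null set of origins.

## 6 Proofs

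### 6.1 Proof of Theorem 4.1

For an integer $M$, let $\mathcal O_p^M$ be the set of admissible origins with $\|A_s\|_p\le M$. On this set $\|\Pi_s\|_\infty\le M'=1+c_mM$. Part (i) follows from three lemmas.

**Lemma 6.1.** *The set $\mathcal O_p^M$ is closed in $(0,1)$.*

**Proof:** Let $s_j\in\mathcal O_p^M$ tend to $s\in(0,1)$. Along a subsequence, $A_{s_j}$ converges in the weak operator topology to some $A$. By lower semicontinuity, $\|A\|_p\le M$. Translations are continuous in Sobolev norms, so (2) passes to the limit for $h\in\mathcal P_u$ with $u<s$. Such $h$ are dense in $\mathcal P_s$. ∎

**Lemma 6.2.** $\pi_c(\mathcal O_\infty^M)=0$.

**Proof:** The measure $\pi$ is the sum of the measures $\nu_e(B)=\|P(B)T^*e\|^2$ over an orthonormal basis of $\mathcal H$. Suppose that the nonatomic part of some $\nu_e$ gives mass $b>0$ to $\mathcal O^M_\infty$.

Divide this mass equally among $4k+1$ consecutive intervals, and pick a point of $\mathcal O_\infty^M$ in each odd-numbered interval. This gives points $s_0<\dots<s_{2k}$. By (4), the $2k$ orthogonal vectors
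$$d_j=P[s_{j-1},s_j)T^*e=T^*(\Pi_{s_j}-\Pi_{s_{j-1}})^*e$$
are images under $T^*$ of vectors of norm at most $2M'$. They satisfy $\|d_j\|^2\ge b/(4k+1)$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $T^*T$, and let $R$ project onto the first $k$ eigenvectors. Since $\sum_j\|Rd_j\|^2/\|d_j\|^2\le k$, some $j$ satisfies
$$\frac{b}{2(4k+1)}\le\frac{\|d_j\|^2}{2}\le\|(I-R)d_j\|^2\le4M'^2\lambda_{k+1}.$$
This holds for every $k$, which contradicts $\sum\lambda_k<\infty$. ∎

**Lemma 6.3.** *The set $\mathcal O^M_\infty$ contains no nonempty open interval.*

**Proof:** Suppose that it contains such an interval $J$. Take $u\in J$ and $h$ in the range of $P\{u\}$. For $s>u$ in $J$, we have $Th=TP_sh=\Pi_sE_sTh$. As $s\downarrow u$, $E_sTh$ tends to $E_uTh=E_uTP_uh=0$. So $Th=0$, and $\pi$ has no atom in $J$. By Lemma 6.2, $\pi(J)=0$.

For $s<t$ in $J$ we then have $TP_s=TP_t$. Since $T$ has dense range, $\Pi_s=\Pi_t$. This is impossible, because $\Pi_s(I-E_s)=0$ while $E_t\Pi_t(I-E_s)=E_t-E_s\ne0$. ∎

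**Proof of (ii):** Suppose that $\mathcal O_1$ has positive measure. Then some $\mathcal O_1^M$ contains a compact set $C$ of Lebesgue measure $\ell>0$ that contains no atom of $\pi$. By Lemma 6.2, $\pi(C)=0$.

The map $s\mapsto B_sT=TP_s-E_sT$ is continuous on $C$. The $B_s$ are uniformly bounded there and $T$ has dense range, so $s\mapsto B_s$ is strongly continuous on $C$. Define
$$N=\int_CE_s\,ds,\qquad K=\int_CB_s\,ds .$$
Then $\|K\|_1\le c_mM\ell$. The operator $N$ is selfadjoint, and on $L^2(-1,1)$ it is multiplication by $g(t)=|C\cap(t,1)|$.

We first show that the eigenvectors of $N+K$ span a dense subspace. By (4),
$$(N+K)Th=\int_CTP_sh\,ds.$$
Let $h$ belong to $\mathcal P_0$, or to the range of $P(J)$ for a component $J$ of $[0,1)\setminus C$. For each $s\in C$, $P_sh$ is either $h$ or $0$. So $(N+K)Th$ is a multiple of $Th$. Since $TP(C)=0$, (3) gives $T=TP_0+\sum_JTP(J)$. The claim follows because $T$ has dense range.

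There are therefore finite rank orthogonal projections $R_n\uparrow I$ whose ranges are invariant under $N+K$. They satisfy $(I-R_n)NR_n=-(I-R_n)KR_n$. Since $N$ is selfadjoint and $K$ is nuclear,
$$\|R_nN-NR_n\|_1\le2\|(I-R_n)K\|_1\longrightarrow0. \tag{5}$$

We now contradict (5). The function $g$ carries Lebesgue measure on $C$ to Lebesgue measure on $[0,\ell]$. So $\iota f=(0,1_C\cdot f\circ g)$ is an isometry from $L^2(0,\ell)$ into $\mathcal H$. Writing $x$ for multiplication by the variable, we have $N\iota=\iota x$ and $\iota^*N=x\iota^*$.

The Hilbert transform $H_0f(x)=\mathrm{p.v.}\int_0^\ell f(y)(x-y)^{-1}dy$ is bounded on $L^2(0,\ell)$, and $xH_0-H_0x=1\otimes1$. Hence $H=\iota H_0\iota^*$ satisfies $NH-HN=1_C\otimes1_C$. It follows that
$$\|R_n1_C\|^2=\operatorname{tr}\big(R_n(NH-HN)\big)=\operatorname{tr}\big((R_nN-NR_n)H\big).$$
The left side tends to $\ell>0$, while the right side tends to $0$ by (5). ∎

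### 6.2 Proof of Theorem 4.2

We construct one random curve on $(0,1)$, then join independent copies of it and filter the result. We need two elementary lemmas.

**Lemma 6.4.** *There are nowhere dense compact sets $C_1\subset C_2\subset\cdots$ with union $F$, and numbers $d_n>0$, such that every $s\in(0,1)\setminus F$ satisfies*
$$\operatorname{dist}(s,C_n\cup\{0,1\})>d_n\quad\text{for infinitely many }n.$$

**Proof:** Write $F$ as an increasing union of nowhere dense compact sets. These sets are totally disconnected, so each successive difference is a countable disjoint union of compact sets. Thus $F$ is a disjoint union of compact sets $F_n$, some of which may be empty.

Put $C_n=F_1\cup\dots\cup F_n$ and $C_n'=C_n\cup\{0,1\}$. Choose $d_n\downarrow0$ with $2d_n<\operatorname{dist}(C'_n,F_{n+1})$. If $\operatorname{dist}(s,C'_n)\le d_n$, then $\operatorname{dist}(s,F_{n+1})>d_n$, and so $\operatorname{dist}(s,C'_{n+1})=\operatorname{dist}(s,C'_n)$. If this happens for all large $n$, the distance is eventually constant, hence zero. Then $s\in F$. ∎

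**Lemma 6.5.** *For each $p>1$ there are numbers $c_k\ge0$ with $\sum_{k\ge0}c_k=1$ whose Hankel matrix $\mathsf C=(c_{i+j})_{i,j\ge0}$ has $\|\mathsf C\|_p$ as small as we wish.*

**Proof:** Put $r_l=1-2^{-l}$, $v_l=(r_l^i)_{i\ge0}$ and $c_k=q^{-1}\sum_{l=1}^q2^{-l}r_l^k$. Then $\sum c_k=1$ and $\mathsf C=q^{-1}\sum_l2^{-l}v_l\otimes v_l$. Therefore
$$\|\mathsf C\|_1=\frac1q\sum_l\frac1{1+r_l}\le1,\qquad \|\mathsf C\|_2^2=\frac1{q^2}\sum_{l,l'}\frac{2^{-l-l'}}{(1-r_lr_{l'})^2}\le\frac1{q^2}\sum_{l,l'}2^{-|l-l'|}\le\frac3q .$$
So $\|\mathsf C\|_p^p\le\|\mathsf C\|_1\|\mathsf C\|_2^{p-1}$ tends to zero as $q\to\infty$. ∎

From now on $E_s$ is multiplication by $1_{(0,s)}$ on $L$, and $\mathcal D=C_c^\infty(0,1)$. Let $Z$ be a Gaussian white noise on $(0,1)$ with variance measure $\mu$. A *kernel* is a map $u\mapsto f(u)\in L$. We write
$$[f]_j=\mu\text{-}\operatorname*{ess\,sup}_u\|f(u)\|_{W^j(0,1)},\qquad \bar f_Q=\frac1{\mu(Q)}\int_Qf\,d\mu .$$

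**Proposition 6.1.** *There is a kernel $f$, which is a limit of $\mathcal D$-valued simple functions in every norm $[\cdot]_j$, such that $f(u)$ vanishes on $(0,u]$ and $\zeta=\int f(u)Z(du)$ has the following properties.*

*(P1) For each $s\in(0,1]$, the linear functionals of $E_s\zeta$ and the variables $Z(B)$, $B\subset(0,s)$, have the same closed span.*

*(P2) For $s\in(0,1)\setminus F$ and infinitely many $n$, some set $Q\subset(0,s)$ with $\mu(Q)>0$ satisfies $\|\bar f_Q\|_{L^2(s,1)}>n\|\bar f_Q\|_{W^n(0,s)}$.*

*(P3) The covariance operator of $\zeta$ in $L$ is one to one.*

*(P4) For $s\in F$ there is an operator $B_s=(I-E_s)B_sE_s$ on $L$, with $\|B_s\|_p<\infty$ for all $p>1$, such that $(E_s+B_s)\zeta=\int_0^sf(u)Z(du)$.*

*If $F$ has Lebesgue measure zero, $f$ can be chosen so that all these $B_s$ have finite rank.*

**Proof:** We build $f$ by a sequence of finite dimensional modifications.

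*Notation.* For two sets, $Q<Q'$ means that every point of $Q$ is smaller than every point of $Q'$. For functions, the same notation refers to supports.

Let $\mathcal A$ be the set of finite sums of operators $b\otimes g$ with $b,g\in\mathcal D$ and $b<g$. It is an algebra. Every $U\in I+\mathcal A$ preserves $\mathcal D$ and is *causal*, meaning that $E_sU=E_sUE_s$ for all $s$. So $U$ preserves vanishing on $(0,s)$, and $U^*$ preserves vanishing on $(s,1)$.

A *packet* is a compact subset of $(0,1)\setminus(F\cup\mathbb Q)$ of positive $\mu$-measure. Packets are nowhere dense, $\mu$ has full support, and $\mu(F\cup\mathbb Q)=0$. So every open interval contains a packet disjoint from finitely many given ones.

*States.* A state consists of the following data.

* A compact set $C\subset F$. The components of $(0,1)\setminus C$ are called *gaps*.
* An invertible operator $U$ with $U,U^{-1}\in I+\mathcal A$.
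* Finitely many disjoint packets $Q$, each with a function $h_Q\in\mathcal D$. We require that $Q<h_Q$, and that $Q$ and the support of $h_Q$ lie in a single gap.

The kernel of the state equals $f_Q=Uh_Q$ on each packet $Q$, and zero elsewhere. By causality, its value at $u$ vanishes on $(0,u]$.

Put $\Pi_s=UE_sU^{-1}$. Causality gives $E_s\Pi_s=E_s$ and $\Pi_sE_s=\Pi_s$. So $B_s=\Pi_s-E_s$ satisfies $B_s=(I-E_s)B_sE_s$, and it has finite rank. For $s\in C$, the packet $Q$ and the support of $h_Q$ lie on the same side of $s$. Hence the kernel of the state satisfies
$$\Pi_sf(u)=1_{\{u<s\}}f(u),\qquad s\in C. \tag{6}$$

We start with $C=\emptyset$, $U=I$ and no packets. For $n=1,2,\dots$ we perform the three steps below. Each step can be made to change the kernel by as little as we wish in any given norm $[\cdot]_j$. Each step also specifies a positive *tolerance*.

Number all the steps consecutively, and let $\delta_j$ be the tolerance of the $j$-th. We require the $j$-th step to change the kernel by at most $2^{-j}\min(1,\delta_1,\dots,\delta_{j-1})$ in $[\cdot]_j$. The kernels $f^{(j)}$ then converge in every norm $[\cdot]_k$ to a kernel $f$, and
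$$[f-f^{(j)}]_j\le\delta_j. \tag{7}$$

*Step 1: enlarge $C$ to $C_n$ and make the noise observable.* If necessary, add a packet with $h_Q=0$ so that the packets cover $\mu$-mass at least $1-1/n$.

Take a regular rational grid on $(0,1)$. Choose its mesh smaller than $1/n$, and smaller than the distance from each packet $Q$ to $C_n\cup\operatorname{supp}h_Q$. Cut the packets along the grid and discard the pieces of zero mass. Each piece inherits the function $h_Q$ of its parent. Every packet now lies in an open cell that avoids $C_n$ and precedes $h_Q$.

For each $Q$, choose $b_Q\in\mathcal D$ supported in the cell of $Q$, with $Q<b_Q$. We take the $b_Q$ orthonormal and orthogonal to all the $h_{Q'}$. This is possible because each choice is subject to finitely many linear constraints. For $\epsilon>0$ put
$$V=\epsilon^{-1}\sum_Qb_Q\otimes h_Q .$$
Then $V\in\mathcal A$ and $V^2=0$, so $I+V$ has inverse $I-V$. The new state is given by $C_n$, $U'=U(I+V)$ and $h'_Q=\epsilon b_Q$.

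The new kernel is $f_Q+\epsilon Ub_Q$ on $Q$, so the change tends to zero with $\epsilon$. For $s$ in the old set $C$, $V$ commutes with $E_s$, so $\Pi_s$ is unchanged.

Let $\zeta^{(j)}=\int f^{(j)}dZ$ be the curve of the new state, and put $\ell_Q=\epsilon^{-1}(U'^{-1})^*b_Q$. Then
$$\langle\zeta^{(j)},\ell_Q\rangle=Z(Q), \tag{8}$$
and $\ell_Q$ vanishes to the right of the cell of $Q$. Choose the tolerance $\delta$ so that $\delta\sum_Q\|\ell_Q\|\le1/n$.

*Step 2: exclude the origins far from $C_n$.* Consider the finitely many gaps $(a,b)$ with $b-a>2d_n$. In each, add a packet $Q\subset(a,a+d_n)$ with a small nonzero function $h_Q$ supported in $(b-d_n,b)$. Keep $U$ unchanged. Then $f_Q$ is nonzero and vanishes on $(0,b-d_n)$. Choose the tolerance $\delta$ so that $(n+1)\delta<\|f_Q\|_L$ for all these packets.

*Step 3: enlarge the range.* Fix in advance a sequence $(w_n)$ in $\mathcal D$ that is dense in $L$. We shall bring a linear combination $\sum a_Qf_Q$ within $1/n$ of $w_n$, while changing each $\Pi_s$, $s\in C$, by at most $2^{-n}$ in $\|\cdot\|_{1+1/n}$. The tolerance $\delta$ is then chosen so that $\delta\sum|a_Q|\le1/n$. Put $g=U^{-1}w_n\in\mathcal D$.

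Suppose first that $F$ has Lebesgue measure zero. Then $g$ can be approximated in $L$ by a finite sum of functions of $\mathcal D$, each supported in one gap. For each of these functions, add a packet to its left in the same gap, and let $h_Q$ be a small multiple of the function. Neither $U$ nor $\Pi_s$ changes.

In general $g$ may have mass on $C$, and we must reach it from the gaps. Let $N$ be so large that $g$ vanishes on $(0,1/N]$. For $1\le i\le N$, choose a short closed interval $J_i\subset((i-1)/N,i/N)\setminus C$. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes near the $J_i$ and equals one outside a set of measure at most $1/N$.

Write $\chi g=g_1+\dots+g_N$, where $g_j\in\mathcal D$ is the part after $J_j$ and, if $j<N$, before $J_{j+1}$. With $\gamma=\sqrt2\sup|g|$, we have $\|g_j\|\le\gamma/\sqrt N$.

In each $J_i$, choose a new packet $Q_i$. To its right, and still in $J_i$, choose a unit vector $b_i\in\mathcal D$ orthogonal to all the old $h_Q$. For $a>0$ and $(c_k)$ as in Lemma 6.5, put
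$$V=a\sqrt N\sum_{1\le i\le j\le N}c_{j-i}\,b_i\otimes g_j .$$
Then $V\in\mathcal A$. The supports of the $b_i$ and the $g_j$ are disjoint, so $V^2=0$ and $VE_sV=0$ for all $s$. Set $U'=U(I+V)$ and $h_{Q_i}=\epsilon b_i$. The old functions $f_Q$ are unchanged, because $Vh_Q=0$. The new ones tend to zero with $\epsilon$.

Let us bound the change of $\Pi_s$ for $s\in C$. By causality,
$$(I+V)E_s(I-V)=E_s+(I-E_s)VE_s .$$
If $s<J_1$, the last term vanishes. Otherwise let $J_k$ be the last interval before $s$. Then
$$(I-E_s)VE_s=a\sum_{i\le k\le j}c_{(k-i)+(j-k)}\;b_i\otimes\sqrt N(I-E_s)g_j .$$
The coefficients form a submatrix of $\mathsf C$. The $b_i$ are orthonormal, and the vectors $\sqrt N(I-E_s)g_j$ are orthogonal with norms at most $\gamma$. So, uniformly in $N$ and $s\in C$,
$$\|\Pi_s'-\Pi_s\|_p\le a\gamma\,\|U\|_\infty\|U^{-1}\|_\infty\|\mathsf C\|_p. \tag{9}$$

Next we approximate $w_n$. Put $b=N^{-1/2}\sum b_i$ and $t_j=\sum_{k\ge j}c_k$. Then $Vb=a\sum_j(1-t_j)g_j$, and so
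$$\|a^{-1}(I+V)b-g\|\le\frac1a+\frac{\gamma}{\sqrt N}+\gamma\Big(\frac1N\sum_{j\le N}t_j^2\Big)^{1/2}.$$
The last two terms tend to zero as $N\to\infty$. The vector $a^{-1}U'b$ is a linear combination of the new $f_{Q_i}$, and $Ug=w_n$.

We choose the parameters in the following order. Take $a>2n\|U\|_\infty$. Take $(c_k)$ so that the right side of (9) is at most $2^{-n}$ for $p=1+1/n$. Take $N$ so large that $\|a^{-1}U'b-w_n\|<1/n$. Finally take $\epsilon$ small. This completes Step 3.

*Proof of (P1).* Since $f(u)$ vanishes on $(0,u]$, $E_s\zeta$ involves only the noise on $(0,s)$. Conversely, consider Step 1 of stage $n$. Let $\ell$ be the sum of the $\ell_Q$ over the packets whose cells lie in $(0,s)$. Then $\ell=E_s\ell$, and (7) and (8) give
$$\|\langle\zeta,\ell\rangle-Z(0,s)\|_{L^2(\mathbb P)}\le\frac1n+\Big(\frac1n+\mu\big[s-\tfrac1n,s\big]\Big)^{1/2}\longrightarrow0 .$$
The same argument applies to $Z(0,u)$ for every $u\le s$.

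*Proof of (P2).* By Lemma 6.4, for infinitely many $n$ we have $a+d_n<s<b-d_n$ for some gap $(a,b)$ of $C_n$. Let $Q$ be the packet added to this gap in Step 2, and let $\delta$ be the tolerance of that step. Then $Q<s$ and $f_Q$ vanishes on $(0,s)$. By (7),
$$\|\bar f_Q\|_{W^n(0,s)}\le\delta,\qquad\|\bar f_Q\|_{L^2(s,1)}\ge\|f_Q\|_L-\delta>n\delta .$$

*Proof of (P3).* By Step 3 and (7), the span of the functions $\bar f_Q=\mathbb E(Z(Q)\zeta)/\mu(Q)$ comes within $2/n$ of $w_n$ for each $n$. So this span is dense in $L$. A vector in the kernel of the covariance operator is orthogonal to it, hence is zero.

*Proof of (P4).* Once $s$ has entered $C$, only Step 3 changes $\Pi_s$. At stage $n$ the change has finite rank and is at most $2^{-n}$ in $\|\cdot\|_{1+1/n}$. So the operators $B_s$ converge in $\|\cdot\|_p$ for each $p>1$. If $F$ has measure zero, they are eventually constant. Passing to the limit in (6) and integrating against $Z$ gives (P4). ∎

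**End of the proof of Theorem 4.2:** Let $(Z_i,\zeta_i)_{i\in\mathbb Z}$ be independent copies of $(Z,\zeta)$, and put $\eta(i+t)=\zeta_i(t)$. The curve $\zeta$ lies in the closure of $\mathcal D$ in every $W^j(0,1)$, so $\eta$ is a smooth record.

Put $\xi=S\eta$. Here $S$ is the identity if $m=0$, and otherwise
$$S\eta(t)=\int_{-\infty}^t\frac{(t-v)^{m-1}}{(m-1)!}\,e^{v-t}\eta(v)\,dv .$$
Then $\xi$ is a smooth Gaussian record with $(D+1)^m\xi=\eta$. The two records have the same spaces $\mathcal P_s$.

On an interval $(a,b)$ we use the coordinates
$$u\mapsto\big(((D+1)^ru(a))_{r<m},\ (D+1)^mu\big),$$
which give an isomorphism from $W^m(a,b)$ onto $\mathbb R^m\oplus L^2(a,b)$.

*Assumption* **A2**. In these coordinates $\xi|_{(-1,1)}$ is a triple $(x,\zeta_{-1},\zeta_0)$ with independent entries. A nontrivial linear combination of the components of $x$ has the form $\int_{-\infty}^{-1}q(v)e^v\eta(v)dv$, where $q$ is a nonzero polynomial. By (P3) it has positive variance. So all three entries have one to one covariance operators, and **A2** holds.

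*Origins in $F$.* Let $s\in F$, and let $Y_i$ be the curves cut from $\eta$ at the origin $s$. The curve $Y_1$ consists of $\zeta_0|_{(s,1)}$ followed by $\zeta_1|_{(0,s)}$. By (P4),
$$(I-E_s)\zeta_0=B_sE_s\zeta_0+\int_s^1f(u)Z_0(du).$$
Hence $Y_{i+1}=\rho Y_i+e_{i+1}$, where $\rho$ is a copy of $B_s$ acting from $L^2(1-s,1)$ to $L^2(0,1-s)$. In particular $\rho^2=0$.

The variable $e_{i+1}$ depends only on $Z_i|_{(s,1)}$ and $Z_{i+1}|_{(0,s)}$. So the $e_i$ are i.i.d., and $e_{i+1}$ is independent of the record before time $s+i$.

In coordinates, $X^s_i=(x_i,Y_i)$. Solving the differential equation over one period gives $x_{i+1}=\Lambda x_i+\Theta Y_i$. Here $\Theta:L\to\mathbb R^m$ is bounded, and $\Lambda$ is triangular with diagonal entries $1/e$. Thus (1) holds with $\varepsilon_i=(0,e_i)$ and
$$A_s=\begin{pmatrix}\Lambda&\Theta\\0&\rho\end{pmatrix}.$$
This operator has spectral radius at most $1/e$ and belongs to every Schatten class of order $p>1$. It has finite rank when $B_s$ does. For $m=1$ it equals $\phi+\Psi D$, where
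$$(\Psi y)(t)=\int_0^te^{v-t}(\rho y)(v)\,dv,\qquad(\phi u)(t)=e^{-t}u(1)+(\Psi u)(t).$$

*Origins outside $F$.* Suppose that $s\in(0,1)\setminus F$ is admissible in $W^{m'}(0,1)$ for some $m'\ge m$. Let $Q\subset(0,s)$ have positive mass. By (P1), $h=Z_0(Q)/\mu(Q)$ belongs to $\mathcal P_s$. We have $\tau h=S\bar f_Q$, where $\bar f_Q$ is extended by zero to a smooth function on $\mathbb R$. By (2),
$$\|\bar f_Q\|_{L^2(s,1)}\le K_1\|\tau h\|_{W^{m'}(s,s+1)}\le K_2\|\tau h\|_{W^{m'}(s-1,s)}\le K_3\|\bar f_Q\|_{W^{m'}(0,s)},$$
with constants that do not depend on $Q$. This contradicts (P2). So (a), (b) and the finite rank statement are proved.

*The innovation measure.* By (P1), the range of $P(B)$ is the closed span of the variables $Z_0(B')$, $B'\subset B$. So $\pi$ has density $\|Sf(u)\|_{\mathcal H}^2$ with respect to $\mu$. This density vanishes only on $B_0=\{u:f(u)=0\}$. The variable $Z(B_0)$ is uncorrelated with $\zeta$, and it lies in the closed span of the functionals of $\zeta$ by (P1). Hence $\mu(B_0)=0$, which proves (c). ∎

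**Remark 6.1.** If Step 3 is omitted, the construction gives finite rank operators on any meagre $F_\sigma$ set, but no longer guarantees **A2**. So **A2** cannot be dropped from Theorem 4.1 (ii).

### 6.3 Proof of Theorem 5.1

Let $R_k$ be the orthogonal projection of $W$ onto the polynomials of degree less than $k$. Jackson's inequality in $L^2$, applied to $u^{(m)}$, gives
$$\|(I-R_k)u\|_W\le Kk^{-r}\|u\|_{W^{m+r}(0,1)} \tag{10}$$
for every integer $r\ge1$, where $K$ depends only on $m$ and $r$. By the Cauchy–Schwarz inequality, $\mathbb E\|(I-R_k)\Delta_n\|_\infty=O(k^{-r})$ uniformly in $n$.

Suppose that $\|\Delta_nL_n-A_s\|_\infty=O_{\mathbb P}(n^{-\kappa})$ with $\kappa>c/(r-1)$. The singular values $\sigma_k$ of $A_s$ satisfy
$$\sigma_{k+1}\le\|(I-R_k)A_s\|_\infty\le\|\Delta_nL_n-A_s\|_\infty+\|(I-R_k)\Delta_n\|_\infty\|L_n\|_\infty .$$
Take $n=\lceil k^{r/(c+\kappa)}\rceil$. The right side is then $O_{\mathbb P}(k^{-r\kappa/(c+\kappa)})$. The left side is not random, so $\sigma_{k+1}=O(k^{-r\kappa/(c+\kappa)})$. Since $r\kappa>c+\kappa$, the singular values are summable. Thus $s\in\mathcal O_1$, contrary to the assumption. ∎

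## References

Andersen, N. T. (1980). Compact perturbations of reflexive algebras. *J. Funct. Anal.* 38.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.

Cramér, H. (1964). Stochastic processes as curves in Hilbert space. *Theory Probab. Appl.* 9.

Davidson, K. R. (1986). Approximate unitary equivalence of continuous nests. *Proc. Amer. Math. Soc.* 97.

Hida, T. (1960). Canonical representations of Gaussian processes and their applications. *Mem. Coll. Sci. Univ. Kyoto Ser. A* 33.

Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scand. J. Statist.* 42.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *Ann. Statist.* 48.

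Kraus, D. (2015). Components and completion of partially observed functional data. *J. R. Stat. Soc. B* 77.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.

Larson, D. R. (1985). Nest algebras and similarity transformations. *Ann. of Math.* 121.

Mas, A. (2007). Weak convergence in the functional autoregressive model. *J. Multivariate Anal.* 98.

Mas, A. and Pumo, B. (2007). The ARHD model. *J. Statist. Plann. Inference* 137. arXiv:math/0502285.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Steinwart, I. (2024). When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898.

Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert space operators. *J. Operator Theory* 2.

Winkle, D. (2026). Minimal-norm extensions of stationary kernels on subgroups of locally compact abelian groups and Gaussian conditioning. arXiv:2608.04853.
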